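# A CONDITIONAL WILKS THEOREM FOR RANDOM SETS WITH SMOOTHLY DISTRIBUTED SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical likelihood ratio for the hypothesis that the Aumann expectation of a random convex set lies in, or contains, a given set. Suppose that the size of the random set has a smooth density given its shape, and that moment and nondegeneracy conditions hold. We prove that, when the two sets coincide, the statistic is asymptotically chi-squared given the rank of the active constraints, with that rank as its degrees of freedom. The resulting test is asymptotically valid throughout the null. The number of constrained directions may grow at any rate, and no condition is placed on the smallest eigenvalue of their covariance matrix. Two such tests give a conservative test of equality that needs no simulation and, on a fine enough grid, detects all alternatives at Hausdorff distance of larger order than $n^{-1/2}$. The proof rests on an exact finite-sample identity for dilations of the observations. With auxiliary random scale factors of arbitrarily small fixed variance, the result extends to nondegenerate VC-type classes of moment inequalities with discrete data and estimated nuisance parameters. We apply it to best linear prediction with interval outcomes, allowing discrete regressors.

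## 1. Introduction

Much of the appeal of empirical likelihood comes from the Wilks theorem of Owen (1988): the likelihood ratio can be compared with a chi-squared table, although no distribution has been specified. Owen (2001) surveys the many extensions of this result.

This paper asks whether such a theorem holds for the mean of a random convex set. That mean, the Aumann expectation, describes the identified set in a number of econometric models (Beresteanu and Molinari, 2008; Bontemps, Magnac and Maurin, 2012). A hypothesis about it imposes one moment restriction for each direction in space.

Adusumilli and Otsu (2014) proposed two empirical likelihood tests for this problem. Their marked test treats the directions one at a time. It has power at the rate $n^{-1/2}$, but its critical values must be bootstrapped. Their sieve test imposes $k$ restrictions jointly and has a pivotal limit. However, its theory requires at least $k^5\phi_k^{-6}/n\to0$, where $\phi_k$ is the smallest eigenvalue of the covariance matrix. For $k$ equality restrictions, Hjort, McKeague and Van Keilegom (2009), Chen, Peng and Qin (2009) and Shen and Xu (2026) allow $k$ to approach $n^{1/3}$, $n^{1/2}$ and $n^{2/3}$, respectively, under their own conditions. No improvement of this kind can suffice in general. Detecting every alternative at Hausdorff distance of order $n^{-1/2}$ in $\mathbb R^d$ takes about $n^{(d-1)/4}$ directions, which exceeds $n$ when $d>5$ (Remark 1).

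We show that the restriction on the number of directions disappears when equality is split into two inclusions. For each inclusion, we maximize the likelihood subject to the weighted Minkowski average lying in, or containing, the hypothesized set. The degrees of freedom are the number of linearly independent constraints at which the two sets touch. Theorem 1 shows that this calibration is asymptotically valid for any sequence of finite sets of directions. It is conditionally exact when the mean equals the hypothesized set. The main assumption is that the size of the random set has a smooth density given its shape. We also need a moment condition, and that no average of the support function vanishes identically. The smoothness assumption cannot simply be dropped (Remark 2).

Empirical likelihood for finitely many inequalities was studied by El Barmi (1996) and Canay (2010). Taking the degrees of freedom from the active constraints is an old idea; see Wollan and Dykstra (1986). In the Gaussian model, its validity was proved by Al Mohamad *et al.* (2020) for polyhedral cones and by Cox and Shi (2023) for polyhedra. Cox and Shi (2023) and Cox, Shi and Shimizu (2025) also prove uniform asymptotic validity for a fixed number of inequalities. For a continuum of inequalities, established tests use simulated critical values and a tuning sequence that selects the nearly binding constraints (Linton, Song and Whang, 2010; Andrews and Shi, 2017).

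The difficulty with a continuum is that the rank of the active constraints is a highly discontinuous function of the data, so weak convergence of the empirical process does not determine its law. We resolve this by constructing a transformation of the sample that rescales each observed set and leaves the fitted Minkowski average unchanged. Its Jacobian can be computed exactly. The rank appears in it as an exponent, and the covariance matrix cancels. This is a finite-sample, non-Gaussian counterpart of the scaling behind the conic Steiner formula (McCoy and Tropp, 2014).

The same argument covers other classes of moment inequalities. If the data have no smooth scale factor, the statistician can supply one without changing the hypothesis. This gives a randomized test that also accommodates estimated nuisance parameters.

Section 2 presents the main result for random sets. Section 3 treats general moment inequalities and nuisance parameters, with best linear prediction as an example. Proofs are in the Appendix.

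## 2. Prototype

Let $X_1,\dots,X_n$ be i.i.d. copies of a random non-empty compact convex set $X\subset\mathbb R^d$. Write $\|X\|_H=\sup_{x\in X}\|x\|$, and let $s(X,p)=\sup_{x\in X}p'x$, $p\in\mathbb S^{d-1}$, be the support function. The Aumann expectation $\mathbb E[X]$ is the compact convex set with support function $E[s(X,\cdot)]$. The Hausdorff distance $d_H$ is the uniform distance between support functions (Molchanov, 2005).

For a compact convex set $\Theta_0$, which may depend on $n$, consider
$$H_0^+:\ \mathbb E[X]\subseteq\Theta_0\qquad\text{and}\qquad H_0^-:\ \mathbb E[X]\supseteq\Theta_0 .$$
Fix one sign and put
$$g_i(p)=\pm\{s(X_i,p)-s(\Theta_0,p)\},\qquad m_n(p)=E[g_i(p)].$$
The null hypothesis states that $m_n\le0$. Below, $\mu f$ denotes the integral of a function $f$ with respect to a finite signed measure $\mu$, and $|\mu|$ is the total variation of $\mu$.

### 2.1. Inference via one-sided empirical likelihood

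For a non-empty set of directions $T_n$, called the sieve, define
$$L_n=\min\Big\{-2\sum_{i=1}^n\log(nw_i)\ \Big|\ \sum_{i=1}^n w_ig_i(t)\le0\text{ for }t\in T_n,\ w_i>0,\ \sum_{i=1}^n w_i=1\Big\}.\tag{1}$$
Let $\hat w$ be the unique minimizer. The active set $\hat T=\{t\in T_n:\sum_i\hat w_ig_i(t)=0\}$ consists of the directions in which $\Theta_0$ and the fitted average $\oplus_i\hat w_iX_i$ share a supporting hyperplane. Its rank is
$$\hat r_n=\dim\operatorname{span}\{(g_1(t),\dots,g_n(t)):t\in\hat T\}.\tag{2}$$
If (1) is infeasible, set $L_n=\infty$ and $\hat r_n=n$. At level $\alpha\in(0,1)$, we reject when
$$L_n>\min\{\chi^2_{\hat r_n,1-\alpha},\ n/\log n\},\tag{3}$$
where $\chi^2_{j,1-\alpha}$ is the chi-squared quantile and $\chi_0^2=0$. The cap $n/\log n$ is used only to prove consistency against distant alternatives. It has no asymptotic effect under the null or local alternatives.

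A sieve is *admissible* if it is finite and non-random. When $X$ is almost surely a polytope and the hypothesis is $H_0^-$, we also admit $T_n=\mathbb S^{d-1}$. In that case (1) reduces to finitely many constraints. If $X_1\oplus\dots\oplus X_n$ has interior points, there is one for each of its facets.

By the Kuhn–Tucker theorem, feasible weights are optimal if and only if
$$n\hat w_i=\frac1{1+\xi_i},\qquad \xi_i=\lambda g_i,\tag{4}$$
for a nonnegative measure $\lambda$ on the active constraints of this finite problem. If there are several multipliers $\lambda$, we take the one of least Euclidean norm.

To state the smoothness condition, let $R>0$ be a random variable and $U$ a random element. We say that $R$ is *smooth given* $U$ if the conditional density of $A=\log R$ equals $\exp\{-\varphi(a)\}$ on an open set $O$ and is zero elsewhere. Here $O$ and $\varphi\in C^2(O)$ may depend measurably on $U$. We then write
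$$\rho=\varphi'(A),\qquad \vartheta=\tfrac12\min\{1,\operatorname{dist}(A,O^c)\},\qquad J=\vartheta^{-2}+\rho^2+\sup_{|a-A|\le\vartheta}|\varphi''(a)|.$$

**Assumption S.** *We have $X=R\,K(U)$, where $K(U)$ is a random compact convex set, $R$ is smooth given $U$, and $E[(1+\|X\|_H^2)J]<\infty$. There is no probability measure $\pi$ on $\mathbb S^{d-1}$ such that $\pi s(X,\cdot)=0$ almost surely.*

The test uses neither the decomposition of $X$ nor the function $\varphi$. The shape $K(U)$ may have a discrete or continuous distribution, and it may have corners and flat faces. The last condition holds, for example, if the origin is interior to $\mathbb E[X]$, or is interior to $X$ with positive probability. It concerns only nonnegative combinations of directions, like the self-regularizing property in nonnegative least squares (Slawski and Hein, 2013). It therefore allows singular covariance matrices.

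Let $\Delta_n=\max_{t\in T_n}m_n(t)$.

**Theorem 1.** *Suppose that Assumption S holds. Let $\Theta_0$ run through any bounded sequence of compact convex sets, and let $T_n$ be any sequence of admissible sieves.*

**(i)** *If $\Delta_n\le0$, in particular under the null hypothesis, then $\hat r_n=O_p(1)$ and*
$$P(\text{reject})\le\alpha P(\hat r_n\ge1)+o(1).$$
*If $m_n=0$ on $T_n$, in particular if $\mathbb E[X]=\Theta_0$, then this holds with equality, $\liminf_n P(\hat r_n\ge1)\ge1/2$, and*
$$\sum_{j\ge0}\sup_x\big|P(\hat r_n=j,\ L_n\le x)-P(\hat r_n=j)P(\chi^2_j\le x)\big|\to0.\tag{5}$$

**(ii)** *If $\sqrt n\Delta_n\to\infty$, then $P(\text{reject})\to1$.*

**(iii)** *Suppose that $\sqrt n\,m_n\to\eta$ uniformly and that the mesh of $T_n$ tends to zero. Let $Z$ be the centered Gaussian process with the covariance kernel $V$ of $s(X,\cdot)$. Then $(L_n,\hat r_n)\xrightarrow{d}(L,r)$, where $r$ is finite and*
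$$L=\max_{\Lambda\ge0}\Big\{2\Lambda(Z+\eta)-\iint V\,d\Lambda\,d\Lambda\Big\}.\tag{6}$$
*The maximum is over finite nonnegative measures. The joint law of $(L,r)$ depends only on $V$ and $\eta$.*

Here the mesh is the largest distance from a point of the index set to $T_n$. Statement (5) is the Wilks theorem. The number of constraints may exceed $n$ by any amount, yet the rank of those that bind stays bounded in probability. Since the sequences are arbitrary, the level is controlled uniformly over sieves and over bounded families of null sets. No estimate of the binding directions is needed.

For the hypothesis $\mathbb E[X]=\Theta_0$ of Adusumilli and Otsu (2014), we reject if either one-sided test rejects at level $\alpha/2$.

**Corollary 1.** *Under the conditions of Theorem 1, this test of equality has asymptotic level at most $\alpha$. If both sieves have mesh $O(n^{-1/2})$, its power tends to one whenever $\sqrt n\,d_H(\mathbb E[X],\Theta_0)\to\infty$.*

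This follows from (i) and (ii), because the larger of the two values of $\Delta_n$ is $d_H(\mathbb E[X],\Theta_0)+O(n^{-1/2})$. The test thus combines tabulated critical values with the rate of the marked test. The Bonferroni step makes it conservative, and we do not claim that it is more powerful against every alternative.

### 2.2. The dilation identity

The following deterministic lemma is the main tool. Fix a finite sieve and functions $u_1,\dots,u_n,b$ on it. For $a\in\mathbb R^n$, consider problem (1) with
$$g_i=e^{a_i}u_i-b.$$
For random sets, $a_i$ is the log-size, $u_i=\pm s(K(U_i),\cdot)$ and $b=\pm s(\Theta_0,\cdot)$.

Let $\Omega$ be the set of $a$ for which (1) is feasible and $b|_{\hat T}$ lies in the span of $g_1|_{\hat T},\dots,g_n|_{\hat T}$. On $\Omega$, the number $c=\lambda b$ is the same for every multiplier. For $\tau>0$, put $\epsilon=\tau-1$ and $D=1+\epsilon c$, and define
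$$\Omega_\tau=\{a\in\Omega:\ D>0,\ 1-\epsilon\xi_i>0\text{ for all }i\},\qquad \Phi_\tau(a)_i=a_i-\log(1-\epsilon\xi_i).$$

**Lemma 1.** *Lebesgue-almost every $a$ for which (1) is feasible belongs to $\Omega$. The map $\Phi_\tau$ is a bijection from $\Omega_\tau$ to $\Omega_{1/\tau}$, with inverse $\Phi_{1/\tau}$. It preserves $\hat T$ and $\hat r_n$, and it transforms the solution by*
$$\hat w_i\mapsto n^{-1}+\tau(\hat w_i-n^{-1}),\qquad \lambda\mapsto\tau\lambda/D.$$
*For every Borel function $h\ge0$,*
$$\int_{\Omega_{1/\tau}}h(a)\,da=\int_{\Omega_\tau}h(\Phi_\tau(a))\Big(\frac\tau D\Big)^{\hat r_n}\prod_{i=1}^n\frac{D}{1-\epsilon\xi_i}\,da.\tag{7}$$

The map stretches the optimal weights away from the uniform ones, and rescales each observation so that $\hat w_iX_i$ does not move. When $h$ contains the factor $\tau^{-\hat r_n}$, the left side of (7) becomes a generating function for the rank. The rank then enters the right side only through $D^{-\hat r_n}$, which tends to one under the null. The remaining terms can be handled by weak convergence.

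### 2.3. Example: Random polytopes and interval observations

The smoothness and moment conditions of Assumption S hold if $E\|K(U)\|_H^2<\infty$ and $R$ is independent of $U$ with a gamma or log-normal law.

Independence is not necessary. Let $X$ be the convex hull of more than $d$ points whose coordinates form a vector $y\sim N(\mu,\Sigma)$ in $\mathbb R^N$, with $\Sigma$ nonsingular. Take $R=\|y\|$ and $U=y/R$. Up to a term free of $a$,
$$\varphi(a)=-Na+\tfrac12(e^aU-\mu)'\Sigma^{-1}(e^aU-\mu).$$
Hence $J\le C(1+R^4)$, and Assumption S holds. The hypothesis $H_0^-$ can then be tested with no sieve at all. The degrees of freedom count the linearly independent constraints from facets of the fitted polytope that touch $\Theta_0$.

For an interval $X=[x_L,x_U]$, the rank counts the independent binding endpoints. The procedure is then the empirical likelihood form of the test of Cox and Shi (2023).

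**Remark 1.** A large sieve is necessary for Corollary 1. Let $d\ge2$ and let $\Theta_0$ be the unit ball. Any $k$ directions miss a spherical cap of angular radius of order $k^{-1/(d-1)}$. Cutting off that cap gives a set $\Theta_1$ with the same $k$ support values, at Hausdorff distance of order $k^{-2/(d-1)}$. No test based on those values distinguishes $X=R\Theta_0$ from $X=R\Theta_1$. Resolution $n^{-1/2}$ therefore requires $k$ of order at least $n^{(d-1)/4}$, whereas the condition of Adusumilli and Otsu (2014) forces $k=o(n^{1/5})$.

**Remark 2.** Theorem 1 fails without smoothness. Let $y_1,y_2,y_3$ be independent random signs, let $X$ be the disc with center $(y_1,y_2)$ and radius $2+y_3$, and let $\Theta_0=\mathbb E[X]$. Imposing $H_0^+$ in all directions restricts the weighted mean of $y$ to the cone $\{\|(v_1,v_2)\|\le-v_3\}$.

There are finitely many samples of size $n$. We can therefore choose a finite sieve, with at least three points, that carries a multiplier of this unsieved problem for every sample that has one. With probability approaching one, the rank is then $1$ on the lateral surface of the cone and $3$ at its apex. By the usual finite-dimensional expansion, the problem converges to the projection of a standard normal vector on the cone.

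In cylindrical coordinates, the lateral part of the limit of $L_n$ puts mass $8^{-1/2}$ on each of $\chi_1^2$ and $\chi_2^2$. The apex part puts mass $1/2-8^{-1/2}$ on $\chi_3^2$. The rejection probability thus tends to
$$\alpha/2+8^{-1/2}P(\chi^2_2>\chi^2_{1,1-\alpha}),$$
which is about $0.077$ when $\alpha=0.05$.

## 3. Generalization: Moment inequalities and nuisance parameters

Let $\mathbb T$ be a totally bounded semimetric space. For each $n$, let $(U_i,R_i)$ be i.i.d. and
$$g_i(t)=R_iu(U_i,t)-b(t),\qquad m_n(t)=E[g_i(t)],\qquad t\in\mathbb T.$$
The distribution and the non-random functions $u$ and $b$ may now depend on $n$. The results are therefore uniform over distributions that meet the conditions below uniformly.

We call a class of functions *VC type* with envelope $F$ if it is pointwise measurable and, for every finitely supported law $Q$ and $\delta\in(0,1)$, it is covered by $(C/\delta)^C$ balls of radius $\delta\|F\|_{Q,2}$ in $L_2(Q)$. The constant $C$ must not depend on $n$.

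**Assumption G.** *The following hold for every sequence $\delta_n\downarrow0$.*

(a) *The class $\{g(t):t\in\mathbb T\}$ is VC type with envelope $F\ge1$, and $E[\{g(t)-g(t')\}^2]\to0$ uniformly over pairs $t,t'$ at distance at most $\delta_n$.*

(b) *$R$ is smooth given $U$, the variables $F^2J$ are uniformly integrable over $n$, and $\sup_{|a-A|\le\delta_n\wedge\vartheta}|\varphi''(a)-\varphi''(A)|\xrightarrow{p}0$.*

(c) *There is $\sigma>0$ such that $E[(\pi g)^2]\ge\sigma^2$ for all $n$ and all finitely supported probability measures $\pi$ on $\mathbb T$.*

**Theorem 2.** *Under Assumption G, parts (i) and (ii) of Theorem 1 hold for all finite non-random sieves $T_n\subset\mathbb T$. If also $E[g(t)g(t')]\to V(t,t')$ uniformly and $\eta$ is uniformly continuous, then part (iii) holds with this $V$, the measures in (6) being defined on the completion of $\mathbb T$.*

The scale structure is present, for instance, when comparing the means of two random sets with a common smooth size. It is also present when moments are multiplied by smoothly distributed sampling weights.

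We next allow arbitrary data $U_i$ and estimated nuisance parameters. The null hypothesis is $m_n(t)=E[u(U,t)]\le0$ for all $t$. The function $u$ includes the influence function of the nuisance estimator, and only an estimate $\hat u_i$ of $u(U_i,\cdot)$ is available.

**Assumption N.** *The class $\{u(\cdot,t)\}$ satisfies (a) and (c) of Assumption G in place of $\{g(t)\}$, with $F^2$ uniformly integrable. Moreover,*
$$\hat u_i(t)=u(U_i,t)+\hat\omega(t)'z(U_i,t),\tag{8}$$
*where $z$ has fixed dimension and each of its coordinates forms a VC-type class with envelope $F$. The data-dependent function $\hat\omega$ satisfies*
$$\sup_t\|\hat\omega(t)\|=o_p(1),\qquad \sup_t\Big|\hat\omega(t)'n^{-1}\sum_iz(U_i,t)\Big|=o_p(n^{-1/2}).$$

Fix any $\varsigma>0$. Independently of the data, draw i.i.d. log-normal variables $R_i$ with mean one and variance $\varsigma^2$. Apply (1)–(3) to $g_i=R_i\hat u_i$.

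**Theorem 3.** *Under Assumption N, the conclusions of Theorem 2 hold for this randomized test. In part (iii), $V$ is the limit of $(1+\varsigma^2)E[u(U,t)u(U,t')]$.*

The first-order cost of randomization is thus to divide the drift $\eta$ by $\sqrt{1+\varsigma^2}$. For $\varsigma=0.1$, this amounts to one percent of the sample. Randomization has been used to regularize conditional inference by Tian and Taylor (2018), and to smooth identified sets by Chandrasekhar *et al.* (2012). The scale factors used here leave the hypothesis exactly unchanged.

**Remark 3.** Adusumilli and Otsu (2014, Section 3) consider sets $\Theta_0(\nu)$ with $\nu=h(E[z])$ and $\hat\nu=h(\bar z)$. Let $G(p;\nu)$ be the derivative of $s(\Theta_0(\nu),p)$ in $\nu$. One can take their adjusted moments,
$$\hat u_i(p)=\pm\{s(X_i,p)-s(\Theta_0(\hat\nu),p)-G(p;\hat\nu)'\nabla h(\bar z)'(z_i-\bar z)\}.$$
Their Assumption N, finite second moments and continuity of $\nabla h$ give (8), with $z(U_i,p)=(1,z_i')'$, and the two bounds on $\hat\omega$. Theorem 3 then applies whenever condition (c) holds. It needs neither their penalty term nor their Hölder conditions.

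### 3.1. Example: Best linear predictor

Let $Y=[y_L,y_U]$ be an interval outcome, let $x\in\mathbb R^d$ be a vector of regressors that includes a constant, and let $\Sigma=E[xx']$. The set of best linear predictors is $\Theta=\Sigma^{-1}\mathbb E[xY]$ (Beresteanu and Molinari, 2008). Adusumilli and Otsu (2014, Remark 3) leave open the case of discrete regressors with $\Sigma$ unknown. We allow any mixture of discrete and continuous regressors.

The inclusion $\Theta\supseteq\Theta_0$ is equivalent to $E[u^-]\le0$, where
$$u^-(p,\theta)=p'xx'\theta-s(xY,p),\qquad(p,\theta)\in\mathbb S^{d-1}\times\Theta_0.\tag{9}$$
This function contains no unknown parameter.

For the reverse inclusion, put $y(q)=y_L+(y_U-y_L)1\{q'x>0\}$ and $\theta(q)=\Sigma^{-1}E[xy(q)]$ for $q\in\mathbb S^{d-1}$. Then $s(\Theta,p)=\max_qp'\theta(q)$, with the maximum attained at $q\propto\Sigma^{-1}p$. Hence $\Theta\subseteq\Theta_0$ is equivalent to $E[u^+]\le0$, where
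$$u^+(p,q)=p'\theta(q)-s(\Theta_0,p)+p'\Sigma^{-1}x\{y(q)-x'\theta(q)\},\qquad p,q\in\mathbb S^{d-1}.\tag{10}$$
Obtain $\hat u_i^+$ by replacing $\Sigma$ and $\theta(q)$ with their sample analogs.

**Proposition 1.** *Let the observations be i.i.d. with a fixed law. Suppose that $\Sigma$ is nonsingular, $E[\|x\|^4+\|x\|^2(y_L^2+y_U^2)]<\infty$, and $\operatorname{Var}((y_L,y_U)'\mid x)\succeq\sigma_0^2I$ almost surely for some $\sigma_0>0$. Let $\Theta_0$ run through a bounded sequence of compact convex sets, each containing a ball of a fixed positive radius. Apply the randomized test to (9) and (10), on finite non-random grids, at level $\alpha/2$ each. Reject $\Theta=\Theta_0$ if either test rejects.*

**(i)** *The test has asymptotic level at most $\alpha$.*

**(ii)** *If the grids have Euclidean mesh $O(n^{-1/2})$ and $\sqrt n\,d_H(\Theta,\Theta_0)\to\infty$, its power tends to one.*

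We have not proved that the randomization can be omitted when $\Sigma$ is estimated.

**Remark 4.** With a vector $v$ of instruments, the identified set of Bontemps, Magnac and Maurin (2012) is $\{\theta:E[vx']\theta\in\mathbb E[vY]\}$. To test that it contains $\Theta_0$, which may be a single point, replace (9) by $p'vx'\theta-s(vY,p)$. The verification of Assumption N for (9) carries over if $E[vv']$ is nonsingular, $\|v\|(\|x\|+|y_L|+|y_U|)$ is square integrable, and the variance bound holds given $(x,v)$. This covers over-identified models without a weighting matrix.

## Appendix A. Mathematical Appendix

We abbreviate "with probability approaching one" to w.p.a.1. The letter $C$ denotes constants that do not depend on $n$.

### A.1. Proof of Lemma 1

*The exceptional set.* Suppose that (1) is feasible at $a\notin\Omega$, with active set $S$. Some signed measure $\zeta$ on $S$ then satisfies $\zeta g_i=0$ for all $i$ and $\zeta b=1$. Thus $e^{-a_i}=\zeta u_i$. For each $S$ that occurs as an active set, fix $v^S\in(0,\infty)^n$ with $\sum_iv_i^Su_i=b$ on $S$. It follows that $\sum_iv_i^Se^{-a_i}=1$. So $a$ lies on one of finitely many hypersurfaces.

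*The transformation.* Let $a\in\Omega_\tau$ and $\tilde a=\Phi_\tau(a)$. The new moment functions are
$$\tilde g_i=\frac{g_i+\epsilon\xi_ib}{1-\epsilon\xi_i}.\tag{11}$$
Put $\tilde w_i=\hat w_i(1-\epsilon\xi_i)>0$. Since $\hat w_i\xi_i=n^{-1}-\hat w_i$, we have $\tilde w_i=n^{-1}+\tau(\hat w_i-n^{-1})$, and these weights sum to one. Also $\tilde w_ie^{\tilde a_i}=\hat w_ie^{a_i}$, so $\sum_i\tilde w_i\tilde g_i=\sum_i\hat w_ig_i$. Hence $\tilde w$ is feasible at $\tilde a$ and has the same active set $S$.

For $\tilde\lambda=\tau\lambda/D\ge0$, equation (11) gives
$$1+\tilde\lambda\tilde g_i=1+\frac{\tau\xi_i}{1-\epsilon\xi_i}=\frac{1+\xi_i}{1-\epsilon\xi_i}=\frac1{n\tilde w_i}.$$
By (4), $\tilde w$ is optimal.

View the restrictions to $S$ as column vectors. Then $\tilde g_i$ is a positive multiple of $(I+\epsilon b\lambda')g_i$. This matrix has determinant $D>0$ and maps $b$ to $Db$. The rank is therefore preserved, and $\tilde a\in\Omega$.

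At $(\tilde a,1/\tau)$, the quantities $D$ and $1-\epsilon\xi_i$ take the reciprocals of their values at $(a,\tau)$. Thus $\tilde a\in\Omega_{1/\tau}$ and $\Phi_{1/\tau}(\tilde a)=a$. Applying the argument in both directions shows that the entire set of multipliers is scaled by $\tau/D$. The same is then true of its element of least norm.

*The Jacobian.* Partition $\Omega_\tau$ into finitely many Borel pieces according to $S$ and a subset $S_0\subset S$ that indexes a basis in (2). Let $r=|S_0|$. If $r=0$, then $\xi_i=c=0$ and the map is the identity.

Otherwise, restrict $g_i$ and $b$ to $S_0$. There is a unique $\gamma\in\mathbb R^r$ with $\xi_i=\gamma'g_i$ for all $i$. The definition of $\Omega$ gives $c=\gamma'b$, and
$$\sum_i\frac{g_i}{1+\gamma'g_i}=0.$$
By strict concavity of $\sum_i\log(1+\gamma'g_i)$, this equation has only one solution with all $1+\gamma'g_i>0$. By the implicit function theorem, that solution is smooth in $a$ on an open set containing the piece. So $\Phi_\tau$ agrees on the piece with a smooth map.

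Write $\partial_j=\partial/\partial a_j$ and $H=\sum_ig_ig_i'/(1+\xi_i)^2$. Since $\partial_jg_j=g_j+b$, differentiation gives
$$H\,\partial_j\gamma=\frac{(1-c)g_j}{(1+\xi_j)^2}+\frac b{1+\xi_j}.$$
Multiply by $g_j'$ and sum over $j$. The second term sums to zero, so
$$\sum_j(\partial_j\gamma)g_j'=(1-c)I_r.$$
Next, $\partial_j\xi_i=1\{i=j\}(\xi_i+c)+g_i'\partial_j\gamma$, and therefore
$$\partial_j\tilde a_i=\frac{D\,1\{i=j\}+\epsilon g_i'\partial_j\gamma}{1-\epsilon\xi_i}.$$
By Sylvester's determinant identity, the matrix of numerators has determinant
$$D^{n-r}\{D+\epsilon(1-c)\}^r=D^{n-r}\tau^r.$$
The area formula on each piece, together with injectivity, gives (7). ∎

### A.2. Proofs of Theorems 1 and 2

In the setting of Theorem 1, take $F=1+\|X\|_H+\sup_n\|\Theta_0\|_H$. Then $|g(p)-g(q)|\le F\|p-q\|$, which gives G(a). Condition G(b) holds because the law of $(U,R)$ is fixed. Since $R$ has a conditional density, $\pi s(X,\cdot)$ can be almost surely constant only if it is zero. Its variance is therefore positive for every $\pi$. The variance is weakly continuous in $\pi$, so compactness gives G(c).

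Consider next the polytope case with $T_n=\mathbb S^{d-1}$. The normal fan of $\oplus_iw_iR_iK(U_i)$ depends only on the $U_i$. Choose finitely many unit vectors that generate its cones. Every direction is a positive combination $p=\sum_jc_jp_j$ of generators of a cone on which all $s(X_i,\cdot)$ are linear. Since $s(\Theta_0,p)\le\sum_jc_js(\Theta_0,p_j)$, the constraints at the generators imply all the others. If $p$ is active, then each $p_j$ is active and $g_i(p)=\sum_jc_jg_i(p_j)$. The finite problem thus has the same solution and rank, and Lemma 1 applies to it given the $U_i$.

It remains to argue under Assumption G, allowing this additional sieve. It suffices to prove each claim along a further subsequence of an arbitrary subsequence. For a kernel $V$, write $V[\zeta]=\iint V\,d\zeta\,d\zeta$ and $V\zeta=\int V(\cdot,t)\,\zeta(dt)$. Measures applied to sample functions are always finitely supported.

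*Step 1: Limit processes.* Let $h(U,a)$ be continuously differentiable in $a\in O$, with derivative $\dot h$. If $h/\vartheta$, $\rho h$ and $\dot h$ are integrable, then $E[\rho h]=E[\dot h]$. Indeed, on each component interval of $O$, the function $he^{-\varphi}$ has an integrable derivative, and hence has limits at both ends. These limits vanish, because $1/\vartheta$ is not integrable near an end.

Put
$$\psi=(\rho-1)g-b,\qquad V_n=E[g\otimes g],\qquad \Gamma_n=E[\psi\otimes\psi].$$
Apply the preceding formula to $g$, $g\otimes g$ and $(\rho-1)g\otimes g$, using $\dot g=g+b$. This gives
$$E[\psi]=0,\qquad E[\psi\otimes g]=V_n+m_n\otimes b,\qquad \Gamma_n=E[\{\rho-1+\varphi''(A)\}g\otimes g]+b\otimes b.\tag{12}$$
Since $\zeta\psi$ is the centered version of $(\rho-1)\zeta g$, truncation of $|\rho-1|$ at $M$ gives
$$\Gamma_n[\zeta]\le E[(\rho-1)^2(\zeta g)^2]\le M^2V_n[\zeta]+\delta(M)|\zeta|^2,\tag{13}$$
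where $\delta(M)\to0$ as $M\to\infty$, uniformly in $n$.

It follows that $m_n$, $b=E[(\rho-1)g]$, $V_n$ and $\Gamma_n$ are bounded and asymptotically equicontinuous. Along a subsequence they converge uniformly to continuous functions on the completion $\bar{\mathbb T}$ or its square. Denote the limits of $m_n,V_n,\Gamma_n$ by $m,V,\Gamma$.

By van der Vaart and Wellner (1996, Theorem 2.11.1), the entropy, Lindeberg and mean-square continuity conditions give
$$(Z_n,\Psi_n):=n^{-1/2}\sum_i(g_i-m_n,\ \psi_i)\rightsquigarrow(Z,\Psi),\tag{14}$$
a centered Gaussian process with continuous paths on $\bar{\mathbb T}$. After interpolation on finite nets, which changes them uniformly by $o_p(1)$, we may regard $Z_n$ and $\Psi_n$ as random elements of $C(\bar{\mathbb T})$.

The limit has two properties that we need.

(P1) Let $\mathbb T_0=\{t\in\bar{\mathbb T}:m(t)=0\}$. By (12), the restrictions to $\mathbb T_0$ of $Z$ and $\Psi-Z$ are independent, with covariances $V$ and $\Gamma-V$.

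(P2) Let $\mathcal K=\{\zeta:V[\zeta]=0\}$. The limit of (13) extends to all finite signed measures by continuity, so $\Gamma[\zeta]=0$ on $\mathcal K$. Almost surely, $\zeta Z=\zeta\Psi=0$ for all $\zeta\in\mathcal K$ simultaneously. This holds because, in the separable space $C(\bar{\mathbb T})$, any intersection of closed hyperplanes is the intersection of countably many of them.

*Step 2: A likelihood expansion.* The uniform law of large numbers for classes with polynomial covering numbers and uniformly integrable envelopes gives
$$\sup_{t,t'}\Big|n^{-1}\sum_ik_ig_i(t)g_i(t')-E[kg(t)g(t')]\Big|\xrightarrow{p}0\quad\text{for }k\in\{1,\rho,\varphi''(A)\}.\tag{15}$$
Uniform integrability also gives $\max_iF_i/\vartheta_i=o_p(\sqrt n)$.

Let $f_i$ be the conditional density of $A_i$. For a signed measure $\kappa$ with $1+\kappa b>0$ and all $1-\kappa g_i>0$, set
$$\mathcal L_n(\kappa)=\prod_i\frac{f_i(A_i-\log(1-\kappa g_i))}{f_i(A_i)}\cdot\frac{1+\kappa b}{1-\kappa g_i}.$$
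We claim that, for each fixed $M$,
$$\sup_{|\zeta|\le M}\Big|\log\mathcal L_n(\zeta/\sqrt n)+\zeta\Psi_n+\tfrac12\Gamma[\zeta]\Big|\xrightarrow{p}0.\tag{16}$$

Put $y_i=\zeta g_i/\sqrt n$. There is a sequence $\delta_n\downarrow0$ such that, w.p.a.1, all the shifts $-\log(1-y_i)$ are at most $\delta_n\wedge\vartheta_i$ in absolute value. Taylor expansion gives
$$\log\mathcal L_n(\zeta/\sqrt n)=\sum_i\Big\{(1-\rho_i)\Big(y_i+\frac{y_i^2}2\Big)-\frac{\varphi_i''(A_i)y_i^2}2\Big\}+\sqrt n\,\zeta b-\frac{(\zeta b)^2}2$$
up to an error bounded, uniformly in $\zeta$, by
$$o(1)+\frac Cn\sum_iF_i^2\Big\{\delta_nJ_i+\sup_{|a-A_i|\le\delta_n\wedge\vartheta_i}|\varphi_i''(a)-\varphi_i''(A_i)|\Big\}.$$
The mean of this bound tends to zero by G(b). Now (12) and (15) give (16).

*Step 3: Bounds on the multiplier.* Put $\Lambda_n=\sqrt n\lambda$. Choose $M$ so that $n^{-1}\sum_iF_i^21\{F_i>M\}\le\sigma^2/4$ w.p.a.1. By (15) and G(c), w.p.a.1 we have $n^{-1}\sum_i(\pi g_i)^2\ge3\sigma^2/4$ for all probability measures $\pi$. On these events,
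$$n^{-1}\#\{i:|\pi g_i|\ge\sigma/2\}\ge q_0:=\sigma^2/(4M^2)\quad\text{for all }\pi.\tag{17}$$

When (1) is feasible, $\sum_i\xi_i/(1+\xi_i)=0$. Hence
$$L_n=2\sum_i\ell(\xi_i),\qquad \ell(x)=\log(1+x)-\frac x{1+x}.$$
The function $\ell$ increases on $[0,\infty)$, satisfies $\ell(x)\ge\ell(|x|)$, and is asymptotic to $x^2/2$ at zero. By (17), $L_n\ge2nq_0\ell(\sigma|\lambda|/2)$. Thus, w.p.a.1,
$$|\Lambda_n|^2\le CL_n\quad\text{whenever }L_n\le n/\log n.\tag{18}$$

Write $\bar g=n^{-1}\sum_ig_i$. On any event where $|\Lambda_n|$ is bounded, (4) and (15) give, uniformly on $\mathbb T$,
$$\sqrt n\sum_i\hat w_ig_i=\sqrt n\,\bar g-n^{-1/2}\sum_i\frac{\xi_ig_i}{1+\xi_i}=Z_n+\sqrt n\,m_n-V\Lambda_n+o_p(1).\tag{19}$$

Suppose now that $\sqrt n\Delta_n\le C$. Then $\bar g^*:=\max\{0,\max_{T_n}\bar g\}=O_p(n^{-1/2})$. If (1) is infeasible, the minimax theorem gives a probability measure $\pi$ on the sieve with $\pi g_i\ge0$ for all $i$. By (17), this implies $\bar g^*\ge q_0\sigma/2$. So (1) is feasible w.p.a.1.

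As in Owen's (2001) argument for equality constraints, the identity $\sum_i\xi_i=\sum_i\xi_i^2/(1+\xi_i)$ then gives
$$\frac{3\sigma^2|\lambda|/4}{1+|\lambda|\max_iF_i}\le\bar g^*.$$
Since $\bar g^*\max_iF_i=o_p(1)$, we conclude that
$$|\Lambda_n|=O_p(1),\qquad\max_i|\xi_i|=o_p(1),\qquad L_n=V[\Lambda_n]+o_p(1).\tag{20}$$

*Step 4: A bound on the rank.* Define $Y_\tau=D^{-\hat r_n}\mathcal L_n(\epsilon\lambda)$ on $\Omega_\tau$, and $Y_\tau=0$ elsewhere. Apply Lemma 1 conditionally on the $U_i$, with the density $\prod_if_i$ included in the integrand. For every nonnegative function $h$ of the sample, we obtain
$$E[(h\circ\Phi_\tau)Y_\tau]=E[\tau^{-\hat r_n}h\,1\{Y_{1/\tau}>0\}].\tag{21}$$
The indicator restricts the right side to images of points with positive density. The reciprocal relations in A.1 also give
$$Y_{1/\tau}\circ\Phi_\tau=1/Y_\tau\quad\text{on }\{Y_\tau>0\}.\tag{22}$$

Taking $h=\tau^{\hat r_n}$ in (21) shows that $E[\tau^{\hat r_n}Y_\tau]\le1$. With $\tau_j=1+2^{-j}$, it follows that
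$$\sum_{j\ge0}2^{-j}\tau_j^{\hat r_n}Y_{\tau_j}=O_p(1).$$

On $\{L_n\le n/\log n\}$, let $j$ be the least nonnegative integer with $|\Lambda_n|\le2^j$. Then $|(\tau_j-1)\Lambda_n|\le1$. Hence the sample lies in $\Omega_{\tau_j}$ w.p.a.1, and $\log\mathcal L_n((\tau_j-1)\lambda)=O_p(1)$ by (16). By (18), $|c|\le1/4$ w.p.a.1, so $\log(\tau_j/D)\ge2^{-j}/4$. The $j$-th term of the last sum now gives
$$2^{-j}\hat r_n/4\le j\log2+O_p(1).$$
Using $2^j\le2(1+|\Lambda_n|)$ and (18), we obtain
$$\hat r_n1\{L_n\le n/\log n\}\le O_p(1)(1+L_n)^{2/3}.\tag{23}$$
This bound holds whether or not the null is true.

*Step 5: The limit identity.* In this step and the next, assume $\sqrt n\Delta_n\le C$. By (20) and (23), $\hat r_n=O_p(1)$.

Put $B_n=-\sqrt n\,\Lambda_nm_n$. Integrating (19) against $\Lambda_n$, which lives on the active set, gives $\Lambda_nZ_n=L_n+B_n+o_p(1)$. So $B_n=O_p(1)$. Along a subsequence,
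$$(Z_n,\Psi_n,\Lambda_n,L_n,B_n,\hat r_n)\xrightarrow{d}(Z,\Psi,\Lambda,L,B,r),$$
where measures on $\bar{\mathbb T}$ carry the weak topology. The limit satisfies
$$L=V[\Lambda],\qquad\Lambda Z=L+B.\tag{24}$$
Since $m_n\le C/\sqrt n$ on $T_n$, we have $\Lambda_n|m_n|\le(B_n+2C|\Lambda_n|)/\sqrt n=o_p(1)$. Thus $\Lambda$ is carried by $\mathbb T_0$.

We next show that $Z_0=Z|_{\mathbb T_0}$ determines $\Lambda$ modulo $\mathcal K$. Take an independent second sample, denoted by primes. Feasibility and complementary slackness give
$$(\Lambda_n'-\Lambda_n)\sum_i\hat w_ig_i\le0,$$
and likewise with the samples exchanged. Add these inequalities and use (19). The terms in $m_n$ cancel, and in the limit
$$V[\Lambda-\Lambda']\le(\Lambda-\Lambda')(Z_0-Z_0').$$
This is a closed condition. It therefore holds for every pair of points in the support of the law of $(Z_0,\Lambda)$.

Draw $\Lambda^*$ from the conditional law of $\Lambda$ given $Z_0$, independently of all other variables given $Z_0$. The last inequality shows that $\Lambda-\Lambda^*\in\mathcal K$ almost surely. By (P2), we may replace $\Lambda$ by $\Lambda^*$ in (24), in $\Lambda\Psi$ and in $\Gamma[\Lambda]$.

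By (P1), given $(Z_0,\Lambda^*)$, the variable $\Lambda^*\Psi$ is normal with mean $L+B$ and variance $\Gamma[\Lambda^*]-L$. Hence
$$E\big[e^{-\epsilon\Lambda\Psi-\epsilon^2\Gamma[\Lambda]/2}\,\big|\,Z_0,\Lambda^*\big]=e^{-(\tau^2-1)L/2-(\tau-1)B}.\tag{25}$$

Fix $\tau>0$. By (20), the sample lies in $\Omega_\tau$ w.p.a.1, and $D^{\hat r_n}\xrightarrow{p}1$. By (16), jointly with the other variables,
$$Y_\tau\xrightarrow{d}\exp\{-\epsilon\Lambda\Psi-\epsilon^2\Gamma[\Lambda]/2\}>0.$$
Lemma 1 gives $B_n\circ\Phi_\tau=\tau B_n/D$. Since $\sum_i(n\hat w_i-1)=0$, it also gives
$$L_n\circ\Phi_\tau=-2\sum_i\log\{1+\tau(n\hat w_i-1)\}=\tau^2L_n+o_p(1).$$

For $\tau\ge1$, equations (21) and (22) yield
$$E[Y_\tau1\{Y_\tau>M\}]\le P(Y_{1/\tau}<1/M).$$
The limit of $Y_{1/\tau}$ is positive, so $Y_\tau$ is asymptotically uniformly integrable. We may therefore pass to the limit in (21) with $h=\phi(L_n,B_n)$, for any bounded continuous $\phi\ge0$. Together with (25), this gives
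$$E[\tau^{-r}\phi(L,B)]=E\big[\phi(\tau^2L,\tau B)\,e^{-(\tau^2-1)L/2-(\tau-1)B}\big],\qquad\tau\ge1.\tag{26}$$

*Step 6: Solving the identity.* Define locally finite measures on $[0,\infty)\times\mathbb R$ by
$$\mu_j(dl,dv)=e^{l/2+v}P(r=j,\ L\in dl,\ B\in dv),\qquad\mu=\sum_j\mu_j.$$
Let $S_\tau(l,v)=(\tau^2l,\tau v)$. For continuous $\phi\ge0$ with compact support, (26) applied to $e^{l/2+v}\phi(l,v)$ reads
$$\mu(\phi\circ S_\tau)=\sum_j\tau^{-j}\mu_j\phi.$$
Use this first for $(\phi\circ S_{\tau'},\tau)$ and then for $(\phi,\tau\tau')$. We obtain
$$\sum_j\tau^{-j}\mu_j(\phi\circ S_{\tau'})=\sum_j(\tau\tau')^{-j}\mu_j\phi,\qquad\tau,\tau'\ge1.$$
Comparing the coefficients of these power series gives $\mu_j(\phi\circ S_{\tau'})=(\tau')^{-j}\mu_j\phi$. Thus $\mu_j$ is homogeneous of degree $j$.

By G(c) and (24), $L=0$ implies $\Lambda=0$ and $B=0$. For $j\ge1$, homogeneity excludes an atom at the origin, so $L>0$ on $\{r=j\}$. Homogeneity also gives a measure $\nu_j$ such that
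$$\mu_j\{0<\sqrt l\le x,\ v/\sqrt l\in E\}=x^j\nu_j(E)$$
for every bounded Borel set $E$. Consequently, on $\{r=j\}$, the pair $(\sqrt L,B/\sqrt L)$ has the sub-probability law
$$j\,x^{j-1}e^{-x^2/2-\beta x}\,dx\,\nu_j(d\beta),\qquad x>0.\tag{27}$$

*Proof of (i).* If $\Delta_n\le0$, then $B\ge0$, so $\nu_j$ is carried by $[0,\infty)$. For $\beta\ge0$, the density proportional to $x^{j-1}e^{-x^2/2-\beta x}$ has a nonincreasing likelihood ratio with respect to the $\chi_j$ density. As in Al Mohamad *et al.* (2020), this implies
$$P(r=j,\ L>\chi^2_{j,1-\alpha})\le\alpha P(r=j),\qquad j\ge1.$$
When $\hat r_n=0$, we have $L_n=0$ and the test does not reject. Tightness of $(L_n,\hat r_n)$ and continuity of (27) in $x$ now give the bound on the rejection probability.

If $m_n=0$ on $T_n$, then $B=0$. So $L$ given $r=j$ is exactly $\chi_j^2$, and the bound is an equality. Pólya's theorem for each $j$, with tightness of $\hat r_n$, gives (5). Finally, pick any $t_n\in T_n$. The event $\hat r_n=0$ implies $\bar g(t_n)\le0$, whose probability tends to $1/2$ by the Lindeberg theorem.

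*Proof of (ii).* Fix $M$. On $\{L_n\le M\}$, equations (18) and (19) and feasibility give $\sqrt n\Delta_n\le O_p(1)$. Hence $L_n\xrightarrow{p}\infty$. If $L_n>n/\log n$, the test rejects. Otherwise, (23) and the bound $\chi^2_{j,1-\alpha}\le2j+C$ show that it rejects w.p.a.1.

*Proof of (iii).* The sieves become dense, so (19) gives
$$Z+\eta-V\Lambda\le0\ \text{ on }\bar{\mathbb T},\qquad\Lambda(Z+\eta-V\Lambda)=0.$$
These conditions imply that $\Lambda$ maximizes the concave criterion in (6), with value $V[\Lambda]=L$. Any two maximizers differ by an element of $\mathcal K$. By (P2) and (24), the law of $(L,B)$ is therefore determined by $V$ and $\eta$. Equation (26) then determines the joint law with $r$, by comparison of coefficients. All subsequences thus have the same limit. ∎

### A.3. Proof of Theorem 3

The functions $g_i^0=R_iu(U_i,\cdot)$ satisfy Assumption G with $b=0$ and envelope $F_i=2(1+R_i)F(U_i)$. Their mean is $m_n$, and their second-moment kernel is $(1+\varsigma^2)E[u\otimes u]$.

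The functions actually used are $g_i=g_i^0+R_i\hat\omega'z(U_i,\cdot)$. Uniformly in $i$ and $t$, we have $|g_i-g_i^0|\le o_p(1)F_i$. Hence $|g_i|\le F_i$ for all $i$ w.p.a.1, and (15) holds for the $g_i$ with the same limits as for the $g_i^0$.

The variables $R_i-1$ and $(\rho_i-1)R_i$ have mean zero and finite variance, and are independent of the data. For either choice $k_i$, the maximal inequality of van der Vaart and Wellner (1996, Theorem 2.14.1) gives
$$\sup_t\Big\|n^{-1/2}\sum_ik_iz(U_i,t)\Big\|=O_p(1).$$
With the two bounds on $\hat\omega$, this shows that
$$n^{-1/2}\sum_i(g_i-g_i^0)\qquad\text{and}\qquad n^{-1/2}\sum_i(\rho_i-1)(g_i-g_i^0)$$
are uniformly $o_p(1)$. So (14) also holds for the $g_i$, with the same limit.

Finally, $\hat u_i$ does not depend on the scale factors. Lemma 1 therefore applies conditionally on the data, with $u_i=\hat u_i$ and $b=0$. After Step 1, the argument in A.2 uses the sample moment functions only through Lemma 1, the envelope, (14) and (15). It applies without change. ∎

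### A.4. Proof of Proposition 1

*Proof of (i).* We verify Assumption N for both classes. Each has the square-integrable envelope $C\{1+\|x\|^2+\|x\|(|y_L|+|y_U|)\}$.

For (9), take $\mathbb T$ to be the product of the sphere and a ball containing all the sets $\Theta_0$. The class is Lipschitz in its index, and $\hat\omega=0$. Since $s(xY,p)=(p'x)_+y_U-(p'x)_-y_L$, conditioning on $x$ gives
$$E[(\pi u^-)^2]\ge\frac{\sigma_0^2}2E\Big[\Big(\int|p'x|\,d\pi\Big)^2\Big]\ge\frac{\sigma_0^2}2\Big(\min_pE|p'x|\Big)^2>0.$$

For (10), take $z=(1,\ x'y(q),\ \operatorname{vec}(xx')')'$. Half-spaces form a VC class, so the coordinates of $z$ are VC type. The same holds for $u^+$, which is a linear combination of them with bounded coefficients. Condition G(a) holds for the totally bounded semimetric
$$\|p-\tilde p\|+\{E[\|x\|^2(y(q)-y(\tilde q))^2]\}^{1/2}.$$
The errors $\hat\Sigma-\Sigma$ and $\hat\theta(q)-\theta(q)$ are $O_p(n^{-1/2})$, uniformly in $q$. Thus (8) holds with $\sup\|\hat\omega\|=o_p(1)$. The normal equations give, uniformly in $(p,q)$,
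$$n^{-1}\sum_i(\hat u_i^+-u_i^+)=p'(I-\Sigma^{-1}\hat\Sigma)\{\hat\theta(q)-\theta(q)\}=O_p(n^{-1}).$$

To check G(c), write $\pi u^+=a_U(x)y_U+a_L(x)y_L+a_0(x)$, where
$$a_U=\int p'\Sigma^{-1}x\,1\{q'x>0\}\,d\pi,\qquad a_L=\int p'\Sigma^{-1}x\,1\{q'x\le0\}\,d\pi.$$
Put $N_\pi^2=E[a_U^2+a_L^2]$. Then $\operatorname{Var}(\pi u^+)\ge\sigma_0^2N_\pi^2$. Let $\Theta_0$ contain the ball with center $\theta_0$ and radius $\varrho$. Since $\int p\,d\pi=E[x(a_U+a_L)]$,
$$E[\pi u^+]\le E[a_Uy_U+a_Ly_L]-\theta_0'E[x(a_U+a_L)]-\varrho\le CN_\pi-\varrho.$$
Either $N_\pi\ge\varrho/(2C)$ or $|E[\pi u^+]|\ge\varrho/2$. In both cases $E[(\pi u^+)^2]$ is bounded away from zero. Theorem 3 and the Bonferroni inequality give the claim.

*Proof of (ii).* The supremum of $E[u^-]$ over $\mathbb S^{d-1}\times\Theta_0$ is $\sup_p\{s(\Sigma\Theta_0,p)-s(\Sigma\Theta,p)\}$. Its positive part is at least $\lambda_{\min}(\Sigma)\sup_{\theta\in\Theta_0}\operatorname{dist}(\theta,\Theta)$. By Lipschitz continuity, restriction to the grid loses $O(n^{-1/2})$.

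The positive part of the supremum of $E[u^+]$ is $\sup_{\theta\in\Theta}\operatorname{dist}(\theta,\Theta_0)$. The supremum is attained at some $(p^*,q^*)$ with $q^*\propto\Sigma^{-1}p^*$. For every $q$, the point $\Sigma\theta(q)$ maximizes $v\mapsto q'v$ over $\Sigma\Theta$. Hence
$$q^{*\prime}\Sigma\{\theta(q^*)-\theta(q)\}\le(q^*-q)'\Sigma\{\theta(q^*)-\theta(q)\}\le C\|q^*-q\|.$$
Since $E[u^+]$ is Lipschitz in $p$, restriction to the grid again loses $O(n^{-1/2})$.

The larger of the two values of $\sqrt n\Delta_n$ therefore tends to infinity. Applying Theorem 3 along subsequences completes the proof. ∎
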